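# On the Complexity of Counting the Solutions of an Integer Program

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The nonnegative integer solutions of $m$ linear equations with coefficients of absolute value at most $a$ can be counted exactly in time $(a+1)^{O(m^2)}$ times a fixed polynomial in the input length. The same is true of the 0–1 solutions. Under the Exponential Time Hypothesis the exponent $m^2$ is optimal up to a constant factor in both cases. Finite upper bounds of size at most $K$ on the variables cost a further factor $K^{O(m)}$, whose exponent is optimal in the same sense.

KEY WORDS AND PHRASES: integer linear programming, counting, pseudopolynomial algorithms, fixed-parameter tractability, Exponential Time Hypothesis

## 1. Introduction

The dynamic program that decides whether a knapsack equation

$$a_1x_1+a_2x_2+\cdots+a_nx_n=b$$

has a 0–1 solution will also count the solutions, if its Boolean operations are replaced by arithmetic ones. We ask how the cost of counting compares with that of deciding when there are $m$ equations. The problem is to find the number, possibly infinite, of vectors $x$ such that

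$$Ax=b,\qquad 0\le x\le u,\qquad x\ \text{integer}. \tag{1}$$

Here $A$ is an $m\times n$ integer matrix, $b$ is an integer vector, and each $u_j$ is a positive integer or $\infty$. Throughout, $a\ge1$ bounds the absolute values of the entries of $A$ (but not those of $b$), $K\ge1$ bounds the finite $u_j$, and $L$ is the length of the input in binary.

Papadimitriou [14] showed that feasibility is decidable in pseudopolynomial time for fixed $m$. In his bound the exponent of $n$ grows with $m$, and the exponent of $a$ grows like $m^2$. Both features have since been removed. Without upper bounds, feasibility and optimization take time $(ma)^{O(m)}L^{O(1)}$ [5, 12]. With finite upper bounds, Chen, Mao, and Zhang [2] have recently obtained $O(a^{2m+\varepsilon})L^{O(1)}$ for all fixed $m$ and $\varepsilon>0$.

These methods discard solutions, and they do not count. Counting is polynomial for fixed $n$ [1]. For few constraints, with unbounded or 0–1 variables, the best general bounds known to us have the form $(na)^{O(m)}L^{O(1)}$; see [3, 9] for recent work. If the columns are distinct, this is at most $(a+1)^{O(m^2)}L^{O(1)}$. Equal columns, however, cannot be merged without changing the count. The lower bounds known to us are inherited from feasibility [6, 13], and their exponents are nearly linear in $m$.

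We show that, for counting, the first feature of Papadimitriou's bound can be removed, whereas the second is inherent under the Exponential Time Hypothesis (ETH).

(a) The solutions of (1) can be counted deterministically in time $K^{O(m)}(a+1)^{O(m^2)}L^{O(1)}$. In particular, counting is fixed-parameter tractable in $m$ and $a$ for unbounded and 0–1 variables.

(b) Under ETH, no algorithm counts in time $f(m)\,a^{o(m^2)}L^{O(1)}$ for any $f$, or in time $2^{o(m^2)}L^{O(1)}$ for 0–1 matrices. This holds for unbounded variables and also for 0–1 variables.

(c) Under ETH, no algorithm counts in time $f(m)\,K^{o(m)}L^{O(1)}$, even for 0–1 matrices.

Rohwedder and Węgrzycki [15] put forward a nearly quadratic exponent for bounded feasibility as a hypothesis. Statement (b) derives the counting analogue from ETH.

The algorithm computes one coefficient of a product of high powers of polynomials, while storing only a small window of the dynamic programming table. It is classical that such coefficients satisfy recurrences [18], and those we use are the Euler equations of [7]. The difficulty is to obtain a recurrence that is small and never becomes singular. Harvey [10] did this for a power of a single polynomial, by deforming it to a diagonal one, and we borrow that idea. Goto and Matsumoto [8] gave recurrences for products of powers of linear forms in general position. Theorem 1 below treats any number of arbitrary polynomials. In the lower bound, the simulation of weights modulo primes goes back to Valiant [17], and our way of removing large coefficients is a variant of that in [15].

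We write $|v|$ for the sum of the components of $v$, $\mathbf e_i$ for a unit vector, and $[z^\beta]F$ for the coefficient of $z^\beta$ in $F$. We often use the fact that the first $k$ primes above $x$ are at most $(k+x)^{O(1)}$.

Let $f_1,\dots,f_s$ be homogeneous polynomials of degree $d\ge1$ in $z_1,\dots,z_r$. Put $G=\sum_i y_if_i(z)$, and let $G_g$ be the coefficient of the monomial of $G$ with exponent vector $g\in\mathbb N^{s+r}$. For $v=(\mu,\beta)\in\mathbb Z^s\times\mathbb Z^r$, let $J(v)$ be the coefficient of $y^\mu z^\beta$ in $\exp G$. Thus

$$J(\mu,\beta)=[z^\beta]\prod_{i=1}^s\frac{f_i^{\mu_i}}{\mu_i!}$$

if $v\ge0$, and $J(v)=0$ otherwise. Differentiating $\exp G$ gives, for each of the $s+r$ coordinates $c$,

$$v_c\,J(v)=\sum_g g_c\,G_g\,J(v-g). \tag{2}$$

Adding the equations for the first $s$ coordinates gives

$$|\mu|\,J(v)=\sum_g G_g\,J(v-g). \tag{3}$$

Fix a target $v^*=(\mu^*,\beta^*)\ge0$ with $|\mu^*|=U\ge1$ and $|\beta^*|=dU$. We work over $\mathbb F_p$, for a prime $p>dU+s+r$. For $v\le v^*$ the factorials above are invertible, so (2) and (3) remain valid.

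For $0\le v=(\mu,\beta)\le v^*$, the *window* of height $h$ below $v$ is

$$W(v,h)=\{(\mu',\beta')\in\mathbb Z^{s+r}:\ (\mu',\beta')\le v,\ |\mu'|=h,\ |\beta'|=dh\}.$$

Its *slack* is the pair $(\kappa,\lambda)=(|\mu|-h,\ |\beta|-dh)$. Its points are the vectors $v-(\alpha,\gamma)$ with $\alpha,\gamma\ge0$, $|\alpha|=\kappa$, and $|\gamma|=\lambda$. Its size therefore depends on the slack and not on $v$. It is easy to move a window up.

**LEMMA 1.** *Let $1\le h\le U$ and $0\le v\le v^+\le v^*$, where $v^+$ is either $v$ or $v+\mathbf e_c$. Then (2) and (3) express each value of $J$ on $W(v^+,h)$ in terms of the values on $W(v,h-1)$.*

PROOF. Let $v'\in W(v^+,h)$. If $v'\le v$, use (3) at $v'$ and divide by $h$. Otherwise $v'_c=v_c+1$ lies between 1 and $dU$. Use (2) at $v'$ and divide by $v'_c$. Only terms with $g_c\ge1$ occur, and for these $v'-g\le v$. □

Moving up consumes slack, and to regain it we must move down. Suppose that $J$ is known on $W(v,h)$ and that $W(v,h-1)$ has slack $(\kappa,\lambda)$. Regard the values $X(\alpha,\gamma)=J(v-(\alpha,\gamma))$ on the lower window as unknowns. Writing (2) at every point of the upper window gives the linear system

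$$\sum_g g_c\,G_g\,X\big((\alpha',\gamma')+g\big)=\text{a known quantity}. \tag{4}$$

There is one equation for each $c$ and each $\alpha',\gamma'\ge0$ with $|\alpha'|=\kappa-1$ and $|\gamma'|=\lambda-d$. The matrix of (4) depends on the $f_i$ and on the slack, but not on $v$. It need not have full column rank. The next lemma exhibits polynomials for which it does.

**LEMMA 2.** *Let $f_i=\sum_{l=1}^r z_l^d/(i+l)$ for $i=1,\dots,s$. If $\kappa\ge r$ and $\lambda\ge2rd$, then the matrix of (4) has full column rank over $\mathbb F_p$.*

PROOF. Let $C_{il}=1/(i+l)$. This is a Cauchy matrix, so all its square submatrices are nonsingular. Since $d\ne0$ in $\mathbb F_p$, the homogeneous system says that, for all $(\alpha',\gamma')$ as above, every row and every column of the $s\times r$ matrix

$$\big(C_{il}\,X(\alpha'+\mathbf e_i,\ \gamma'+d\mathbf e_l)\big)_{i,l}$$

sums to zero.

Suppose that $X$ is a nonzero solution. To a pair $(\alpha,\gamma)$ associate the sets $S=\{i:\alpha_i\ge1\}$ and $T=\{l:\gamma_l\ge d\}$. Among the pairs with $X(\alpha,\gamma)\ne0$, choose one that maximizes $|S|+|T|$.

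*Case 1.* $|S|\ge|T|$. Since $|\gamma|\ge2rd$, there is an $l_0$ with $\gamma_{l_0}\ge2d$. Let $\gamma'=\gamma-d\mathbf e_{l_0}$. For each $i\in S$, the $i$th row sum at $(\alpha-\mathbf e_i,\gamma')$ gives

$$\sum_l C_{il}\,X(\alpha,\gamma'+d\mathbf e_l)=0 .$$

The terms with $l\notin T$ vanish by maximality, since their second set is $T\cup\{l\}$. The $S\times T$ submatrix of $C$ has independent columns, so the terms with $l\in T$ vanish too. For $l=l_0$ this says $X(\alpha,\gamma)=0$, a contradiction.

*Case 2.* $|S|<|T|$. Then $|S|<r\le|\alpha|$, so there is an $i_0$ with $\alpha_{i_0}\ge2$. Let $\alpha'=\alpha-\mathbf e_{i_0}$. For each $l\in T$, the $l$th column sum at $(\alpha',\gamma-d\mathbf e_l)$ gives

$$\sum_i C_{il}\,X(\alpha'+\mathbf e_i,\gamma)=0 .$$

The terms with $i\notin S$ vanish by maximality. Now the $S\times T$ submatrix has independent rows, so the remaining terms vanish as well. Taking $i=i_0$ gives the same contradiction. □

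**THEOREM 1.** *Let $f_1,\dots,f_s\in\mathbb Z[z_1,\dots,z_r]$ be homogeneous of degree $d\ge1$, with coefficients of absolute value at most $H$, where $H\ge2$. Let $\mu^*\in\mathbb N^s$ and $U=|\mu^*|\ge1$. Any given coefficient of $\prod_if_i^{\mu^*_i}$ can be computed deterministically in time $(\Lambda U\log_2 H)^{O(1)}$, where*

$$\Lambda=\binom{s+r}{r}(2d)^r .$$

PROOF. Let $\beta^*\ge0$ be the exponent of the monomial in question. We may assume that $|\beta^*|=dU$. The coefficient is $J(v^*)\prod_i\mu^*_i!$, and its absolute value is at most $(H(2d)^r)^U$. By the Chinese remainder theorem it suffices to find $J(v^*)$ modulo polynomially many primes. We use the first primes above $dU+s+r+(d+1)\Lambda^4$. Let $p$ be one of them.

Assume for the moment that (4) has full column rank for the $d+1$ slacks

$$(2r+1,\ (2r+1)d+j),\qquad 0\le j\le d. \tag{5}$$

On a window of height 0, $J$ is 1 at the origin and 0 elsewhere. If $U\le2r+1$, we start from $W(v^*,0)$ and move up $U$ times by Lemma 1. Otherwise we choose $v=(\mu,\beta)$ with $0\le v\le v^*$, $|\mu|=2r+1$, and $|\beta|=(2r+1)d$, and move up once from $W(v,0)$. We then know $J$ on a window $W(v,h)$ with $h\ge1$ and slack $(2r,2rd)$.

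As long as $v\ne v^*$, we carry out the following phase.

1. Make $d$ unit increments in $\beta$ and then one in $\mu$, keeping $v\le v^*$. To make an increment, first pass from $W(v,h)$ to $W(v,h-1)$ by solving (4), and then to $W(v+\mathbf e_c,h)$ by Lemma 1.
2. Move up once more, leaving $v$ unchanged.

The systems solved in step 1 have exactly the slacks (5), and after step 2 the slack is again $(2r,2rd)$. After fewer than $U$ phases we have $v=v^*$. Moving up $2r$ more times gives the window $W(v^*,U)=\{v^*\}$.

Every window used has $\kappa\le3r$ and $\lambda\le4rd$. It therefore has at most

$$\binom{s+r}{r}^3\binom{4rd+r}{r}\le\binom{s+r}{r}^3(16d)^r\le\Lambda^4$$

points. The whole computation takes $(\Lambda U)^{O(1)}$ field operations.

To remove the assumption, consider for $t\in\mathbb F_p$ the polynomials

$$f_{i,t}=t\,f_i+(1-t)\sum_{l=1}^r\frac{z_l^d}{i+l}.$$

The entries of the matrices (4) are now affine functions of $t$. By Lemma 2, each of the $d+1$ matrices has a minor of full column size that is nonzero at $t=0$. This minor is a polynomial in $t$ of degree at most $\Lambda^4$. Hence the assumption fails for at most $(d+1)\Lambda^4$ values of $t$, and we can recognize these by Gaussian elimination.

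We run the algorithm for $U+1$ other values of $t$. The result $J(v^*)$ is a polynomial in $t$ of degree at most $U$, so interpolation gives its value at $t=1$. □

The case $d=1$ is already of some interest.

**COROLLARY 1.** *The permanent of a square integer matrix with $s$ distinct rows and $r$ distinct columns can be computed in time $2^{O(r+s)}$ times a fixed polynomial in the length of the matrix.*

PROOF. Let $\mu_i$ and $\beta_l$ be the multiplicities of the rows and columns, and let $M_{il}$ be the entry common to row $i$ and column $l$. The permanent equals $\prod_l\beta_l!$ times $[z^\beta]\prod_i(\sum_lM_{il}z_l)^{\mu_i}$. □

Unbounded variables contribute *negative* powers to the generating function of (1), and $b$ may be exponentially large. A congruence will separate these difficulties from that of repeated columns. What then remains is handled by the usual recursion on binary digits.

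**LEMMA 3.** *Let $V\subset\mathbb Z^{m+1}$ be a nonempty set of vectors with entries of absolute value at most $a$, each with last component 1. The number $N_V(c)$ of vectors $x\in\mathbb N^V$ with $\sum_{w\in V}x_ww=c$ can be computed in time $(2|V|a)^{O(m)}$ times a fixed polynomial in the length of $c$.*

PROOF. Let $N^{(j)}(c)$ count the solutions in which all $x_w<2^j$. Then $N_V(c)=N^{(j)}(c)$ as soon as $2^j>c_{m+1}$. Also, $N^{(0)}$ is 1 at the origin and 0 elsewhere. Separating the last binary digit of each $x_w$ gives

$$N^{(j)}(c)=\sum_{c'}N^{(j-1)}(c')\cdot[z^{c-2c'}]\prod_{w\in V}(1+z^w).$$

The product has at most $(2|V|a+1)^{m+1}$ terms and can be expanded. By induction, the arguments needed after $k$ steps of the recursion are within $|V|a$ of $c/2^k$ in every coordinate. So each step involves at most $(2|V|a+1)^{m+1}$ arguments. □

**THEOREM 2.** *If $A$ has $\sigma$ distinct columns, the number of solutions of (1) can be computed deterministically in time $(2m\sigma aK)^{O(m)}L^{O(1)}$. In particular, it can be computed in time*

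$$K^{O(m)}(a+1)^{O(m^2)}L^{O(1)} .$$

PROOF. The second bound follows from the first because $\sigma\le(2a+1)^m$. We may take $a$ and $K$ to be as small as the input allows.

Let $\bar a=\|b\|_\infty+nKa$ and $M=n^2(m\bar a)^{2m+1}$. Introduce an unbounded variable $x_0$ and append the equation

$$x_0+\sum_{j:\,u_j=\infty}x_j=M .$$

For any fixed values of the bounded variables, the unbounded variables of (1) satisfy a system whose entries and right-hand side are bounded by $\bar a$. By linear programming, we test whether the unbounded columns of $A$ have a nontrivial nonnegative linear dependence.

If they have none, each of these systems defines a polytope. By Cramer's rule its vertices have components at most $(m\bar a)^m$, so the new equation does not change the count.

If they have one, the count for (1) is 0 or $\infty$. By the theorem of [14], any of these systems that is solvable in nonnegative integers has a solution with components at most $n(m\bar a)^{2m+1}$. So the count is $\infty$ exactly when the enlarged program has a solution.

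In both cases it suffices to count the solutions of the enlarged program. We keep the names $A$ and $b$ for its data, and write $A_j$ for the columns. Let $V$ be the set of distinct columns of unbounded variables, and let $n_w$ be the number of unbounded variables with column $w$. Note that $|V|\le\sigma+1$. The count is $[z^b]F$, where

$$F=Q\prod_{w\in V}(1-z^w)^{-n_w},\qquad Q=\prod_{j:\,u_j<\infty}\big(1+z^{A_j}+\cdots+z^{u_jA_j}\big).$$

This is a well-defined power series in $z_{m+1}$, whose coefficients are Laurent polynomials in the other variables.

Let $p>nK+1$ be a prime, so that $p>n_w$ for all $w$. Since $(1-z^w)^p\equiv1-z^{pw}\pmod p$, we have

$$F\equiv R\prod_{w\in V}(1-z^{pw})^{-1}\pmod p,\qquad R=Q\prod_{w\in V}(1-z^w)^{p-n_w}.$$

Consequently

$$[z^b]F\equiv\sum_c N_V(c)\cdot[z^{b-pc}]R\pmod p. \tag{6}$$

All exponents in $R$ have absolute value at most $(\sigma+2)pa$. Hence only $(2(\sigma+2)a+1)^{m+1}$ vectors $c$ need be considered in (6), however large $p$ is. Lemma 3 supplies the numbers $N_V(c)$.

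The Laurent polynomial $R$ is a product of at most $n+(\sigma+1)p$ factors, of which at most $s=\sigma K+\sigma+1$ are distinct. Multiply each factor by $(z_1\cdots z_{m+1})^{Ka}$, and use one more variable to make it homogeneous of degree $d=2(m+1)Ka$. Theorem 1 applies with $r=m+2$, $H=K+1$, and

$$\Lambda\le\big(2d(s+1)\big)^r=(2m\sigma aK)^{O(m)} .$$

It supplies the coefficients of $R$ that occur in (6).

Finally, the count is at most $(M+K+1)^{n+1}$. It is therefore determined by its residues modulo $L^{O(1)}$ primes, each of size $(KL)^{O(1)}$. □

We turn to the lower bounds. Call a formula in conjunctive normal form *sparse* if each clause contains at most three variables, and each variable occurs in at least one and at most three clauses. ETH asserts that, for some $\varepsilon'>0$, 3-SAT cannot be solved in time $O(2^{\varepsilon'k})$ on $k$ variables. By the sparsification lemma [11] and the splitting of variables in [16], it implies the following: *for some $\varepsilon>0$, satisfiability of sparse formulas with $\nu$ clauses cannot be decided in time $O(2^{\varepsilon\nu})$.* We write $\#\varphi$ for the number of satisfying assignments of $\varphi$.

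The first step is to express $\#\varphi$ by means of polynomials in one variable.

**LEMMA 4.** *Let $r,\ell\ge1$ and $N=2^{9\ell}\ge r$, and let $\varphi$ be sparse with at most $r\ell$ clauses. In time $N^{O(1)}$ one can find distinct nonzero vectors $w_1,\dots,w_q\in\{0,1\}^r$, with $q\le N^2$, and polynomials $Q_1,\dots,Q_q\in\mathbb Z[Z]$ with constant term 1, such that*

$$\#\varphi=[z_1^N\cdots z_r^N]\prod_{j=1}^qQ_j(z^{w_j}). \tag{7}$$

PROOF. Divide the clauses into $r$ groups of at most $\ell$ clauses each. A variable shares a group with fewer than $9\ell$ other variables. We can therefore greedily give each variable $\xi$ a color $\chi(\xi)\in\{0,\dots,9\ell-1\}$, so that the variables of each group have distinct colors.

An assignment to the variables of group $l$ is then determined by the number $k_l=\sum2^{\chi(\xi)}$, the sum being over the true variables of the group. Note that $k_l<N$. Let $S_l$ be the set of values of $k_l$ for which all clauses of the group are satisfied. Let $w(\xi)\in\{0,1\}^r$ indicate the groups in which $\xi$ occurs, and consider

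$$\prod_\xi\Big(1+\big(z^{w(\xi)}\big)^{2^{\chi(\xi)}}\Big)\cdot\prod_{l=1}^r\Big(1+\sum_{k\in S_l}z_l^{N-k}\Big).$$

Each assignment contributes the monomial $\prod_lz_l^{k_l}$ to the first product. The second product completes this monomial to $z_1^N\cdots z_r^N$ in exactly one way if $k_l\in S_l$ for all $l$, and in no way otherwise.

There are at most $3r\ell+r\le N^2$ factors, and each is a polynomial in some $z^w$. Multiplying together those with the same $w$ gives (7). □

Only the residues of the $Q_j$ modulo $Z^{N+1}$ matter in (7). The point of the next lemma is that, modulo a prime, an arbitrary polynomial can be assembled from the factors that integer variables provide.

**LEMMA 5.** *Let $p>N$ be prime, and let $Q\in\mathbb F_p[Z]/(Z^{N+1})$ have constant term 1. In time $p^{O(1)}$ one can find integers $\mu_k,\mu'_k\in\{0,\dots,p-1\}$ such that, in this ring,*

$$\text{(a)}\quad Q=\prod_{k=1}^N(1-kZ)^{-\mu_k},\qquad\qquad\text{(b)}\quad Q=\prod_{k=1}^N(1+Z+\cdots+Z^k)^{\mu'_k}.$$

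PROOF. (a) Write $ZQ'/Q=\sum_{i=1}^N\tau_iZ^i$, and solve the nonsingular Vandermonde system

$$\sum_{k=1}^N\mu_kk^i=\tau_i,\qquad i=1,\dots,N.$$

Let $P$ be the quotient of the two sides of (a). Then $P$ has constant term 1, and $ZP'/P=0$. Since $1,\dots,N$ are nonzero in $\mathbb F_p$, it follows that $P=1$.

(b) The elements with constant term 1 form a group. Every element has $p$th power 1, because $p>N$. By canceling the lowest nonconstant term repeatedly, we can write $Q$ as a product of powers of $1-Z^k$, $1\le k\le N$. Put $P_k=1+Z+\cdots+Z^k$. Then $1-Z^k=P_{k-1}P_N^{-1}$, with $P_0=1$. Substitute, and reduce the exponents modulo $p$. □

When applying Lemma 5 to (7), we use the first $r$ primes above $N$. These are at most $N^2$, since $N\ge512$ and $r\le N$. Their product exceeds $2^{9r\ell}>\#\varphi$, so the residues determine $\#\varphi$.

Part (a) produces variables that carry weights from $\mathbb F_p$. A single congruence can keep track of all the weights, and it needs only $O(\log N/\log(a+1))$ rows.

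**LEMMA 6.** *There is a constant $m_0$ with the following property. Let $m\ge m_0$ and $a\ge1$, and let $\varphi$ be sparse with at most $m^2\log_2(a+1)/1000$ clauses. Then $\#\varphi$ can be computed in time $(a+1)^{O(m)}$ with an oracle that counts the solutions of programs (1) having $m$ rows and entries in $\{0,\dots,a\}$. The queries may be confined to either one of these classes:*

(i) *all variables are unbounded, and the columns are distinct;*

(ii) *all variables are 0–1, and one row consists of ones.*

PROOF. Put

$$B=a+1,\quad r=\lfloor m/2\rfloor,\quad D=\lfloor m/7\rfloor,\quad \ell=\lfloor D\log_2B/63\rfloor,\quad N=2^{9\ell}.$$

Then $N^7\le B^D$. If $m_0$ is large enough, we also have $r\le N$ and $r\ell\ge m^2\log_2B/1000$, because $2\cdot7\cdot63<1000$. So Lemma 4 applies.

Let $p$ be one of the $r$ primes, and let $\theta$ be a primitive root modulo $p$. Factor each $Q_j$ as in Lemma 5(a), with exponents $\mu_{jk}$. For each $j$ and $k$, create $\mu_{jk}$ unbounded variables with column $w_j$. Give them distinct integer *labels* $e$ with $0\le e<p^2$ and $\theta^e\equiv k\pmod p$. This is possible because $\mu_{jk}<p$.

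Let $A_0$ be the resulting matrix, and let $e$ now denote the vector of labels. By (7),

$$\#\varphi\equiv\sum_{x\ge0:\ A_0x=N\mathbf 1}\theta^{\,e\cdot x}\pmod p .$$

Every $x$ in this sum has $|x|\le rN\le N^2$, and hence $e\cdot x\le N^6$. For each of the $p-1$ integers $E$ with $N^6\le E<N^6+p-1$, let $C_E$ be the number of nonnegative integer solutions of

$$A_0x=N\mathbf 1,\qquad e\cdot x+(p-1)x_0=E. \tag{8}$$

Each $x$ extends to a solution of (8) for exactly one $E$, and in exactly one way. Therefore $\#\varphi\equiv\sum_E\theta^EC_E\pmod p$.

It remains to remove the large coefficients from (8). Regard $x_0$ as a variable with column 0 and label $e_0=p-1$. The components of any solution, including $x_0$, have sum at most $T=N^6$. The labels and $E$ are less than $B^D$; let $e_{ji}$ and $E_i$, for $0\le i<D$, be their digits in base $B$. Replace the last equation of (8) by

$$\sum_je_{ji}x_j+c_i=E_i+Bc_{i+1}\qquad(0\le i<D), \tag{9}$$

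where $c_0=c_D=0$ and $c_1,\dots,c_{D-1}$ are new variables. Multiplying by $B^i$ and adding recovers the old equation. Conversely, a solution of (8) satisfies (9) for exactly one choice of the $c_i$, namely

$$B^ic_i=\sum_j(e_j\bmod B^i)\,x_j-(E\bmod B^i).$$

The right side is divisible by $B^i$, greater than $-B^i$, and at most $B^iT$. So $c_i$ is an integer between 0 and $T$.

For $1\le i<D$, introduce nonnegative variables $c'_i,c''_i$ and the equations

$$c_i+c_i'=T,\qquad c_i+c_i''=T.$$

In (9), replace $Bc_i$ by $BT-ac'_i-c''_i$, and move the variables to the left. The resulting program has $C_E$ solutions and $r+3D-2<m$ rows. Its entries lie in $\{0,\dots,a\}$, and those of its right-hand side lie between 0 and $B^m$. It has at most $N^6$ columns, all nonzero.

The columns are also distinct. The $x_j$ differ in their columns of $A_0$ or in their labels. The variables $c_i,c'_i,c''_i$ differ from these and from one another in the last $2(D-1)$ rows. Padding with zero rows proves (i).

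For (ii), take one of these programs before padding. Its solutions have component sum less than the even number $T'=2mB^m$. Add a slack variable and an equation saying that the sum of all variables is $T'$. This does not change the count.

Now let $p'>T'$ be prime, and replace each variable by $p'-1$ variables with the same column, each restricted to be 0–1. An old solution $x$ gives rise to

$$\prod_j\binom{p'-1}{x_j}\equiv\prod_j(-1)^{x_j}=(-1)^{T'}=1\pmod{p'}$$

new solutions. Hence the new count is congruent to $C_E$ modulo $p'$. Since $C_E\le(T'+1)^{N^6}$, the first $N^6+1$ primes above $T'$ determine $C_E$. We pad with zero rows as before. The number of queries, their lengths, and the remaining work are all $B^{O(m)}$. □

**THEOREM 3.** *Assume ETH. There is a $\delta>0$ such that the following hold for every constant $C\ge1$.*

(a) *For each sufficiently large fixed $m$, no algorithm counts the solutions of (1) in time $O\big((a+1)^{\delta m^2}L^C\big)$.*

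(b) *For each fixed $a\ge1$, no algorithm counts them in time $O\big((a+1)^{\delta m^2}L^C\big)$.*

(c) *For each sufficiently large fixed $m$, no algorithm counts them in time $O\big(K^{\delta m}L^C\big)$, even if $A$ is a 0–1 matrix and all upper bounds are finite.*

*In (a) and (c) the threshold for $m$ depends on $C$. Parts (a) and (b) hold for entries in $\{0,\dots,a\}$, and for either of the classes (i) and (ii) of Lemma 6.*

PROOF. Let $\delta=\varepsilon/4000$, and let $\varphi$ be a sparse formula with $\nu$ clauses, where $\nu$ is large.

For (a), take the least $a$ such that $m^2\log_2(a+1)\ge1000\nu$. For (b), take the least such $m$. In both cases $m^2\log_2(a+1)=1000\nu+o(\nu)$. Using the supposed algorithm as the oracle in Lemma 6, we compute $\#\varphi$ in time $(a+1)^{\delta m^2+O(Cm)}$. When $m$ is large in terms of $C$, this is

$$O\big((a+1)^{2\delta m^2}\big)=2^{\varepsilon\nu/2+o(\nu)},$$

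contrary to ETH.

For (c), apply Lemma 4 with $r=m$ and $\ell=\lceil\nu/m\rceil$. For each of the $r$ primes $p$, factor the $Q_j$ as in Lemma 5(b), with exponents $\mu'_{jk}$. For each $j$ and $k$, create $\mu'_{jk}$ variables with column $w_j$ and upper bound $k$. Take $b=N\mathbf 1$.

By (7), the number of solutions is congruent to $\#\varphi$ modulo $p$. The program has $K\le N$ and at most $qNp\le N^5$ variables. We thus obtain $\#\varphi$ in time

$$N^{\delta m+O(C)}=O\big(2^{(9\delta+O(C/m))\nu}\big),$$

which again contradicts ETH when $m$ is large. □

Together, Theorems 2 and 3 determine the exponent for the counting version of the binary closest string problem, with a separate radius for each string.

**COROLLARY 2.** *The binary strings of length $n$ that lie within prescribed Hamming distances of $m$ given strings can be counted in time $2^{O(m^2)}n^{O(1)}$. Under ETH they cannot be counted in time $2^{o(m^2)}n^{O(1)}$.*

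PROOF. The distance between $x$ and $y$ is $|x|+|y|-2\,y\cdot x$. For given $y$ this is an affine function of $x$ with coefficients $\pm1$. After adding $m$ unbounded slack variables, we can apply Theorem 2 with $a=K=1$.

Conversely, take a program of class (ii) with $a=1$. Its row of ones prescribes $|x|$, or equivalently the distance from $x$ to that row. Given $|x|$, each other equation prescribes the distance from $x$ to its own row. A string is at distance exactly $k$ from $y$ if and only if it is within $k$ of $y$ and within $n-k$ of the complement of $y$. So $2m$ strings express the program, and Theorem 3(b) applies. □

Some dependence on the magnitude of the finite upper bounds remains even for a single equation. When $u$ is written in binary, counting the solutions of $x_1+\cdots+x_n=b$, $0\le x\le u$, amounts to counting contingency tables with two rows, which is #P-hard [4]. Theorem 3, for its part, says nothing about feasibility, since its reductions depend on cancellation modulo primes. We do not know the best constant in front of $m^2$.

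## REFERENCES

1. BARVINOK, A. I. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res. 19* (1994), 769–779.
2. CHEN, L., MAO, Y., AND ZHANG, G. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.
3. DADUSH, D., DÜRR, A., HAMM, T., SCHMIDT, J., AND WĘGRZYCKI, K. A simple algorithm for counting solutions to integer programs. arXiv:2610.19200, 2026.
4. DYER, M., KANNAN, R., AND MOUNT, J. Sampling contingency tables. *Random Structures Algorithms 10* (1997), 487–506.
5. EISENBRAND, F., AND WEISMANTEL, R. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms 16* (2020), Article 5.
6. FOMIN, F. V., PANOLAN, F., RAMANUJAN, M. S., AND SAURABH, S. On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342, 2016.
7. GELFAND, I. M., KAPRANOV, M. M., AND ZELEVINSKY, A. V. Generalized Euler integrals and $A$-hypergeometric functions. *Adv. Math. 84* (1990), 255–271.
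8. GOTO, Y., AND MATSUMOTO, K. Pfaffian equations and contiguity relations of the hypergeometric function of type $(k+1,k+n+2)$ and their applications. *Funkcial. Ekvac. 61* (2018), 315–347.
9. GRIBANOV, D. V., AND ZOLOTYKH, N. YU. On lattice point counting in $\Delta$-modular polyhedra. *Optim. Lett. 16* (2022), 1991–2018.
10. HARVEY, D. Computing zeta functions of arithmetic schemes. *Proc. London Math. Soc. 111* (2015), 1379–1401.
11. IMPAGLIAZZO, R., PATURI, R., AND ZANE, F. Which problems have strongly exponential complexity? *J. Comput. System Sci. 63* (2001), 512–530.
12. JANSEN, K., AND ROHWEDDER, L. On integer programming, discrepancy, and convolution. *Math. Oper. Res. 48* (2023), 1481–1495.
13. KNOP, D., PILIPCZUK, M., AND WROCHNA, M. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Trans. Comput. Theory 12* (2020), Article 19.
14. PAPADIMITRIOU, C. H. On the complexity of integer programming. *J. ACM 28* (1981), 765–768.
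15. ROHWEDDER, L., AND WĘGRZYCKI, K. Fine-grained equivalence for problems related to integer linear programming. arXiv:2409.03675, 2024.
16. TOVEY, C. A. A simplified NP-complete satisfiability problem. *Discrete Appl. Math. 8* (1984), 85–89.
17. VALIANT, L. G. The complexity of computing the permanent. *Theoret. Comput. Sci. 8* (1979), 189–201.
18. ZEILBERGER, D. A holonomic systems approach to special functions identities. *J. Comput. Appl. Math. 32* (1990), 321–368.
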